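# Sharp Worst-Case Error Exponents for Iterated Facial Reduction

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** semidefinite programming, facial reduction, backward error, singularity degree, Hölder error bounds.

**AMS subject classifications:** 90C22, 90C31, 65G50, 65K05

**Abstract**

We determine how errors compound when the rank-revealing facial reduction step of Cheung, Schurr and Wolkowicz is iterated. We treat the homogeneous form of the method with a fixed small tolerance, and runs that correctly identify the ranks $r_1,\dots,r_k$ of the exposing matrices. Suppose that the data are accurate to $\delta$ and that each auxiliary problem is solved to within $\delta$ of optimality. Then, as $\delta\to0$, the forward and backward errors are $O(\delta^\theta)$, where
$$\theta=\frac1{2N_1\cdots N_k},\qquad N_k=1,\qquad N_p=1+(2^{r_{p+1}}-1)N_{p+1}.$$

For every sequence of ranks we construct an instance, and a perturbation of its data, on which both errors have exactly this order, even when all auxiliary problems are solved exactly. The worst exponent for matrices of order $n$ is $2^{-(0.2887\ldots+o(1))n^2}$, whereas the exponent in Sturm's error bound is never below $2^{-(n-1)}$. Already at singularity degree two, $\theta$ can be exponentially small in $n$.

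## 1 Introduction

This paper measures the accuracy that facial reduction can lose when it is carried out numerically for several steps. Consider a feasible semidefinite program
$$\text{(P)}\qquad \sup_y\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i\preceq C\Big\},$$
and put $L=\operatorname{span}\{A_1,\dots,A_m,C\}$. Adding a large multiple of a feasible slack to an element of $L\cap\mathbb S^n_+$ gives a positive multiple of a feasible slack. The minimal face of (P) is therefore the smallest face of $\mathbb S^n_+$ that contains $L\cap\mathbb S^n_+$. Facial reduction [1, 3] with exposing matrices of maximum rank finds it in $k$ steps, where $k$ is the *singularity degree*.

Cheung, Schurr and Wolkowicz [2] implement a step by solving an auxiliary problem, truncating the spectrum of its solution, and intersecting two subspaces by means of principal angles. They prove that one step is backward stable, with a bound that involves the square root of the residual [2, Theorem 4.9]. Their method can be repeated, so we ask: *how many correct digits survive $k$ steps, and which features of the instance decide this?*

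A natural guess is that each step halves the number of digits. That would agree with Sturm's error bound [12], whose exponent is $2^{-k}$. The guess is wrong. For runs that identify the ranks of the exposing matrices correctly, and for data error $\delta\to0$, we prove the following.

1. The forward and backward errors are $O(\delta^\theta)$, where $\theta$ is the function of the ranks given in the abstract (Theorem 4.3).
2. For every sequence of ranks, this order is attained on a suitable instance, even if every auxiliary problem is solved exactly (Theorem 5.6).
3. The worst exponent for order $n$ is $2^{-(0.2887\ldots+o(1))n^2}$ (Corollary 5.8).

To our knowledge, the published stability analysis of this method stops at one step. Sremac, Woerdeman and Wolkowicz [11] point out this limitation and report empirical evidence of instability when $k>1$. Hu and Xu [5] give the one-step theorem as a reason for performing only the first step. The accuracy needed by facial reduction also motivates [6], and a method that avoids the iteration appears in [10].

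Error bounds for a fixed system are developed in [7, 8, 11, 12]. Pataki [9] studies primal and dual reduction sequences together, and the resulting gaps between residuals and true errors. These bounds do not track how the error of one step changes the problem solved at the next. Our proofs borrow two ideas from Sturm [12]: the blockwise estimate in Lemma 3.1, and the use of chains of $2\times2$ minors to produce repeated square roots. Failures of the staircase algorithm for the Jordan form [4] are a related phenomenon in linear algebra.

### 1.1 Outline

Section 2 states the exact and inexact procedures. Section 3 gives an error bound for the auxiliary problem and a first order formula for the subspace intersection. Section 4 combines them to prove the upper bound. The matching instances and the worst exponent for order $n$ are in Section 5. Section 6 lists the limitations of the analysis.

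### 1.2 Preliminary definitions

Matrices carry the trace inner product and the Frobenius norm. Linear maps on matrices carry the operator norm. We write
$$X(u,v)=u^TXv,\qquad u\circ v=\tfrac12(uv^T+vu^T),$$
so that $\langle u\circ v,X\rangle=X(u,v)$ for $X\in\mathbb S^n$.

For a subspace $V\subseteq\mathbb R^n$, let $\Pi_V$ be its orthogonal projector and put $X_V=\Pi_VX\Pi_V$. The symmetric matrices with range in $V$ form $\mathbb S(V)$, and the positive semidefinite ones form $\mathbb S_+(V)$. The orthogonal projector onto a subspace $M\subseteq\mathbb S^n$ is $P_M$. The symbol $\ominus$ denotes a relative orthogonal complement.

The distance $d(\cdot,\cdot)$ between subspaces is the operator norm of the difference of their projectors. If $\|\Phi\|<1$, then $d((I+\Phi)M,M)\le\|\Phi\|$. Conversely, every $M'$ close to $M$ equals $(I+\Phi)M$ for a linear map with $\|\Phi\|\le2d(M',M)$.

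We use two standard facts. The first is the theorem of the alternative: a subspace of $\mathbb S(V)$ contains a matrix positive definite on $V$ if and only if it is orthogonal to no nonzero element of $\mathbb S_+(V)$. The second is
$$\|D-D_{V'}\|^2\le2\operatorname{tr}D\,\operatorname{tr}D_{V\ominus V'}\qquad(D\in\mathbb S_+(V),\ V'\subseteq V).\tag{1.1}$$

Constants in $O(\cdot)$ depend only on $L$ and on the tolerance $\varepsilon$ introduced below. Estimates involving $\delta$ hold as $\delta\to0$, uniformly over the runs considered. We write $x\asymp y$ if $x/y$ lies between two positive constants.

**Assumption 1.1.** *The subspace $L\subseteq\mathbb S^n$ contains a nonzero positive semidefinite matrix, but no positive definite matrix.*

## 2 Framework for Iterated Facial Reduction

### 2.1 The exact procedure

For a subspace $M\subseteq\mathbb S(V)$, the auxiliary problem is
$$\text{(AP)}\qquad \operatorname{val}(M,V)=\min\{\|P_MD\|:\ D\in\mathbb S_+(V),\ \operatorname{tr}D=1\}.$$

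Start with $V_0=\mathbb R^n$ and $L_0=L$. While $\operatorname{val}(L_{p-1},V_{p-1})=0$, let $U_p$ be the range of an optimal solution of maximum rank. It contains the range of every optimal solution. Put
$$r_p=\dim U_p,\qquad V_p=V_{p-1}\ominus U_p,\qquad L_p=L\cap\mathbb S(V_p).$$
After $k\ge1$ steps, $L_k$ contains a matrix positive definite on $V_k\neq\{0\}$, and $\mathbb S_+(V_k)$ is the minimal face. We call $(L_k,V_k)$ the *exact output* and $(r_1,\dots,r_k)$ the *rank profile* of $L$. Define
$$c_p=2^{r_p}-1,\qquad N_p=1+c_{p+1}+c_{p+1}c_{p+2}+\dots+c_{p+1}\cdots c_k,\qquad\theta=\frac1{2N_1\cdots N_k}.\tag{2.1}$$
Thus $N_k=1$, $N_p=1+c_{p+1}N_{p+1}$, and $N_p\ge k-p+1$.

### 2.2 The inexact procedure

**Algorithm 2.1: Iterated facial reduction**

*Input:* a subspace $\tilde L_0\subseteq\mathbb S^n$, a tolerance $0<\varepsilon<1/n$, and a solver accuracy $\sigma\ge0$. Set $\tilde V_0=\mathbb R^n$. For $p=1,2,\dots$, while $\tilde V_{p-1}\ne\{0\}$:

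1. Find a feasible $D$ for (AP) on $(\tilde L_{p-1},\tilde V_{p-1})$ whose objective value is within $\sigma$ of optimal.
2. If that objective value exceeds $\varepsilon$, stop and output $(\tilde L_{p-1},\tilde V_{p-1})$.
3. Let $\tilde U_p$ be spanned by the eigenvectors of $D$ with eigenvalues greater than $\varepsilon$. Set $\tilde V_p=\tilde V_{p-1}\ominus\tilde U_p$.
4. Let $K$ be spanned by the right singular vectors, with singular values at most $\varepsilon$, of the map $Z\mapsto Z-Z_{\tilde V_p}$ on $\tilde L_{p-1}$. Set $\tilde L_p=\{Z_{\tilde V_p}:Z\in K\}$.

The singular values in Step 4 are sines of principal angles. For $C=0$ and orthonormal $A_i$, this is the iteration of [2, Algorithm 4.1], implemented as in [2, Section 4.1.1 and Remark 4.2], up to the scaling of the trace and the tolerances. For $C\ne0$, the authors of [2] treat $C$ by a separate least squares problem, whereas we include it in $L$.

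**Definition 2.1.** A *$\delta$-run* is a run with $d(\tilde L_0,L)\le\delta$ and $\sigma\le\delta$. It is *regular* if $\dim\tilde U_p=r_p$ whenever Step 3 is executed with $p\le k$. For an output $(\tilde L,\tilde V)$, the *forward error* is $d(\tilde V,V_k)$. The *backward error* is the infimum of $d(L',L)$ over all $L'$ whose exact output is $(\tilde L,\tilde V)$.

Regularity is the numerical counterpart of choosing solutions of maximum rank. The scales that will occur are
$$\eta_0=\delta^{1/2},\qquad\eta_p=\eta_{p-1}^{1/N_p}\quad(1\le p\le k).\tag{2.2}$$
Note that $\eta_{p-1}\le\eta_p^2$ for $p<k$, and that $\eta_{k-1}=\eta_k=\delta^\theta$.

## 3 Theory

### 3.1 An error bound for the auxiliary problem

The first lemma is a form of Sturm's estimate [12]. We include its short proof.

**Lemma 3.1.** *Let $M\subseteq\mathbb S^n$ be a subspace, and let $U$ be the largest range of a matrix in $\mathbb S_+(V)\cap M^\perp$. Suppose that $r=\dim V-\dim U\ge1$. Then there is a constant $c$ such that*
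$$\operatorname{tr}G_{V\ominus U}\le c\,\|P_MG\|^{2^{1-r}}\qquad(G\in\mathbb S_+(V),\ \operatorname{tr}G\le1).$$

*Proof.* Put $\xi=\|P_MG\|\le1$, and use induction on $r$. The theorem of the alternative, applied to $\mathbb S(V)\cap M^\perp$, gives $Z\in M$ with $0\ne Z_V\succeq0$. Let $V'=V\cap\ker Z_V$. Then $U\subseteq V'\subsetneq V$ and
$$\operatorname{tr}G_{V\ominus V'}=O(\langle Z,G\rangle)=O(\xi).$$
If $V'=U$, we are done. Otherwise (1.1) gives $\|P_MG_{V'}\|=O(\xi^{1/2})$. The induction hypothesis on $V'$ then gives $\operatorname{tr}G_{V'\ominus U}=O(\xi^{2^{1-r}})$. Add the two traces. ∎

We apply the lemma to each pair of consecutive blocks, at the scale of that pair. Allowing two different residual sizes is needed for the sharp exponent.

**Theorem 3.2.** *Let $1\le p\le k$, $0<\eta\le1$ and $\lambda=\eta^{1/N_p}$. Suppose that $D\in\mathbb S_+(V_{p-1})$ has trace one and*
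$$\|P_{L_{p-1}}D\|\le\eta,\qquad\|P_{L_p}D\|\le\eta^2.$$
*Then*
$$\operatorname{tr}D_{V_p}=O(\lambda^2),\qquad\operatorname{tr}D_{V_k}=O(\eta^2),\qquad\operatorname{tr}D_{V_{p+1}}=O\big(\lambda^{2^{r_{p+1}+1}}\big)\ \text{ if }p<k.\tag{3.1}$$

*Proof.* Put $t_q=\max\{\operatorname{tr}D_{V_q},\eta^2\}$ for $p-1\le q\le k$. This sequence is nonincreasing, and $t_{p-1}=1$. Since $L_k\subseteq L_p$ contains a matrix positive definite on $V_k$, we have $t_k=O(\eta^2)$.

Let $p\le q<k$ and $V=U_q\oplus U_{q+1}$. The hypotheses give
$$\|P_{L_{q-1}}D_{V_{q-1}}\|=\|P_{L_{q-1}}D\|\le(t_{q-1}t_{q+1})^{1/2}.$$
Indeed, the right side is at least $\eta$ when $q=p$, and at least $\eta^2$ when $q>p$. By (1.1), also $\|D_{V_{q-1}}-D_V\|=O((t_{q-1}t_{q+1})^{1/2})$.

Apply Lemma 3.1 with $M=L_{q-1}$, $U=U_q$ and $G=D_V/t_{q-1}$. Since $t_q\le\operatorname{tr}D_{U_{q+1}}+t_{q+1}$, we obtain
$$t_q/t_{q-1}=O\big((t_{q+1}/t_{q-1})^{2^{-r_{q+1}}}\big).$$
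In terms of the ratios $s_q=t_q/t_{q-1}$, this says
$$s_q^{c_{q+1}}=O(s_{q+1}).\tag{3.2}$$
Hence $s_p^{N_p}=O(s_p\cdots s_k)=O(t_k)=O(\eta^2)$, so $t_p=s_p=O(\lambda^2)$.

For $p<k$, write $c=c_{p+1}$ and $N=N_{p+1}$, so that $N_p=1+cN$. By (3.2), $s_ps_{p+1}^N=O(t_k)$. Therefore
$$t_{p+1}^{N_p}=(s_ps_{p+1}^N)^{1+c}\,(s_p^c/s_{p+1})^{N-1}=O(\eta^{2(1+c)}),$$
which is the last estimate in (3.1). ∎

**Corollary 3.3.** *For $D\succeq0$ of trace one, $\|D-D_{U_1}\|=O(\|P_LD\|^{1/(2N_1)})$.*

*Proof.* If $P_LD=0$, then $D=D_{U_1}$. Otherwise take $p=1$ and $\eta^2=\|P_LD\|$ in Theorem 3.2, and use (1.1). ∎

The corollary bounds errors for $L^\perp\cap\mathbb S^n_+$ through the facial reduction of $L\cap\mathbb S^n_+$. This can be much better than using the singularity degree of the former system. For example, let $L$ be spanned by $e_ne_n^T$ and the matrices $e_je_j^T-e_{j-1}\circ e_{j+1}$, $1<j<n$. Both systems have singularity degree $n-1$. Sturm's exponent is $2^{-(n-1)}$, while Corollary 3.3 gives $1/(2n-2)$.

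### 3.2 Perturbation of the subspace intersection

Let $\mathcal C_p=L_{p-1}\ominus L_p$. The map $T_p(X)=X-X_{V_p}$ on $\mathbb S(V_{p-1})$ vanishes on $L_p$ and is injective on $\mathcal C_p$. Define the least squares map
$$J_p(X)=\operatorname{argmin}_{G\in\mathcal C_p}\|T_p(X-G)\|.$$
Let $\varepsilon_0>0$ be the smallest of $1/n$, $\operatorname{val}(L_k,V_k)$, and the singular values of the maps $T_p|_{\mathcal C_p}$. **From now on, $\varepsilon\in(0,\varepsilon_0)$ is fixed.**

**Lemma 3.4.** *Let $\Psi:L_{p-1}\to\mathbb S(V_{p-1})$ be linear, with $\psi=\|\Psi\|$ sufficiently small. Step 4, applied to $(I+\Psi)L_{p-1}$ and $V_p$, returns $\hat L=(I+\Phi)L_p$, where $\Phi:L_p\to\mathbb S(V_p)$ is linear and*
$$\Phi Z=\big(\Psi Z-J_p(\Psi Z)\big)_{V_p}+O(\psi^2\|Z\|).$$
*Moreover, $\operatorname{dist}(Z,\hat L)=O(\|\Psi Z\|)$ for $Z\in L_p$.*

*Proof.* Write $T=T_p$ and $M=(I+\Psi)L_{p-1}$. Exactly $\dim L_p$ singular values of $T|_M$ are $O(\psi)$, and the others exceed $\varepsilon$. Thus $\dim K=\dim L_p$, and every unit $X\in K$ satisfies
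$$TX=O(\psi),\qquad\langle TX,TX'\rangle=O(\psi^2\|X'\|)\quad(X'\in M).$$

Write $X=(I+\Psi)(Z-G)$ with $Z\in L_p$ and $G\in\mathcal C_p$. The first estimate gives $G=O(\psi)$, so $X=Z+\Psi Z-G+O(\psi^2)$. In the second, take $X'=(I+\Psi)G'$ with $G'\in\mathcal C_p$. This gives
$$\langle T(\Psi Z-G),TG'\rangle=O(\psi^2\|G'\|).$$
Up to $O(\psi^2)$, these are the normal equations for $J_p$. Hence $G=J_p(\Psi Z)+O(\psi^2)$. The linear map $X\mapsto Z$ is injective, so it is a bijection from $K$ to $L_p$. Compressing $X$ to $V_p$ proves the formula.

Finally, for $Z\in L_p$ we have $\|T(Z+\Psi Z)\|\le\|\Psi Z\|$. So $Z+\Psi Z$ is within $\|\Psi Z\|/\varepsilon$ of $K$, and compression gives the last claim. ∎

## 4 Facial Reduction with Errors

### 4.1 One iteration

The following property will be preserved from step to step.

**Property $(\mathrm S_p)$.** There are an orthogonal matrix $Q_p=I+O(\eta_p)$ and a linear map $\Phi_p:L_p\to\mathbb S(V_p)$ such that
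$$\tilde V_p=Q_pV_p,\qquad\hat L_p:=Q_p^T\tilde L_pQ_p=(I+\Phi_p)L_p,\qquad\|\Phi_p\|=O(\eta_p).$$
If $p<k$, then also $\|\Phi_p|_{L_{p+1}}\|=O(\eta_p^2)$.

Every $\delta$-run satisfies $(\mathrm S_0)$ with $Q_0=I$. The algorithm commutes with orthogonal changes of coordinates. We therefore analyze iteration $p$ on $(\hat L_{p-1},V_{p-1})$, and let $D$ and $\tilde U_p$ denote the computed objects in these coordinates. Whenever $p$ is fixed, we abbreviate
$$\eta=\eta_{p-1},\qquad\lambda=\eta_p,\qquad r=r_p.$$

**Lemma 4.1.** *Suppose that a $\delta$-run satisfies $(\mathrm S_{p-1})$, where $p\le k$. Then $\|P_{\hat L_{p-1}}D\|=O(\eta^2)$, $\|P_{L_{p-1}}D\|=O(\eta)$, and (3.1) holds.*

*Proof.* Let $D^*$ be a fixed solution of the exact auxiliary problem with range $U_p$. Since $\mathcal C_p\cap\mathbb S(V_p)=\{0\}$, every linear functional on $\mathcal C_p$ is represented by some $H\in\mathbb S(V_{p-1})$ with $H_{V_p}=0$. Choose such an $H=O(\eta)$ satisfying
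$$\langle H,G\rangle=-\langle D^*,\Phi_{p-1}G\rangle\qquad(G\in\mathcal C_p).$$
By a Schur complement, $D'=D^*+H+c\eta^2\Pi_{V_p}$ is positive semidefinite for a large constant $c$. Its trace is $1+O(\eta)$.

We have $\langle D',Z+\Phi_{p-1}Z\rangle=O(\eta^2\|Z\|)$ for $Z\in\mathcal C_p$ by the choice of $H$. The same holds for $Z\in L_p$, because then $Z\perp D^*+H$ and $\Phi_{p-1}Z=O(\eta^2\|Z\|)$. Thus the optimal value is $O(\eta^2)$. As $\sigma\le\delta\le\eta^2$, so is the objective value of $D$.

Property $(\mathrm S_{p-1})$ now gives $\|P_{L_{p-1}}D\|=O(\eta)$ and $\|P_{L_p}D\|=O(\eta^2)$. Apply Theorem 3.2 with a constant multiple of $\eta$. ∎

**Lemma 4.2.** *Suppose in addition that $\dim\tilde U_p=r_p$. Then $(\mathrm S_p)$ holds with $Q_p=Q_{p-1}R_p$ for an orthogonal $R_p$. There is a matrix $W=\Pi_{V_p}W\Pi_{U_p}=O(\lambda)$ with the following properties.*

1. *$\|W^Tv\|=O(D(v,v)^{1/2})$ for $v\in V_p$, and $WD_{U_p}=\Pi_{V_p}D\Pi_{U_p}+O(\lambda^3)$.*
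2. *$R_p=I+W-W^T+O(\lambda^2)$, and $R_pv-v=O(\eta\|v\|)$ for $v\in V_k$.*
3. *$\Phi_pZ=-\big(J_p(ZW+W^TZ)\big)_{V_p}+O(\lambda^2\|Z\|)$ for $Z\in L_p$.*
4. *$\operatorname{dist}(A,\hat L_p)=O(\eta\|A\|)$ for $A\in L_k$.*

*Proof.* Since $\varepsilon\Pi_{\tilde U_p}\preceq D$, we have $\|\Pi_{\tilde U_p}v\|^2\le D(v,v)/\varepsilon$. By (3.1), $\tilde U_p$ is therefore a graph $(I+W)U_p$ with $W=O(\lambda)$, and the first estimate in Item 1 holds. The graph is invariant under $D$, so
$$\Pi_{V_p}D(\Pi_{U_p}+W)=WD(\Pi_{U_p}+W).$$
As $D_{V_p}=O(\lambda^2)$ and $\Pi_{U_p}D\Pi_{V_p}=O(\lambda)$, the second estimate follows.

Put $S=W-W^T$ and $R_p=(I+S)(I-S^2)^{-1/2}$. This matrix is orthogonal, fixes $V_{p-1}^\perp$, and maps $U_p$ onto $\tilde U_p$. Its power series gives $R_p=I+S+O(\lambda^2)$ and $\|R_pv-v\|=O(\|Sv\|)$. Item 2 follows from Item 1 and $\operatorname{tr}D_{V_k}=O(\eta^2)$.

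Apply Lemma 3.4 to $\Psi Z=R_p^T(Z+\Phi_{p-1}Z)R_p-Z$. Here $\|\Psi\|=O(\lambda)$, and
$$\Psi Z=ZW+W^TZ+O(\lambda^2\|Z\|)\qquad(Z\in L_p).$$
Since $(ZW+W^TZ)_{V_p}=0$, we get Item 3. For $A\in L_k$, Item 2 gives $\Psi A=O(\eta\|A\|)$, and Item 4 follows.

Finally, let $p<k$. Item 1 and (3.1) give $\Pi_{V_{p+1}}W=O(\lambda^2)$. By Item 3, $\|\Phi_p|_{L_{p+1}}\|=O(\lambda^2)$. This completes $(\mathrm S_p)$. ∎

### 4.2 Forward and backward error of all iterations

**Theorem 4.3.** *Let $L$ satisfy Assumption 1.1, fix $\varepsilon\in(0,\varepsilon_0)$, and define $\theta$ by (2.1). For sufficiently small $\delta$, every regular $\delta$-run performs exactly $k$ reductions and satisfies*
$$d(\tilde V_p,V_p)+d(\tilde L_p,L_p)=O(\eta_p)\qquad(1\le p\le k).$$
*Its forward and backward errors are both $O(\delta^\theta)$.*

*Proof.* By Lemmas 4.1 and 4.2 and induction, the run does not stop in its first $k$ iterations and satisfies $(\mathrm S_1),\dots,(\mathrm S_k)$. It then stops, because $\operatorname{val}(\hat L_k,V_k)\to\operatorname{val}(L_k,V_k)>\varepsilon$. This proves everything except the backward error bound.

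Put $L''=(L\ominus L_k)+\hat L_k$. Then $L''\cap\mathbb S(V_p)=(L_p\ominus L_k)+\hat L_k$ for every $p$. Both $L_k$ and $\hat L_k$ lie in $\mathbb S(V_k)$ and contain a matrix positive definite on $V_k$. A positive semidefinite matrix is thus orthogonal to either of them exactly when its compression to $V_k$ vanishes.

It follows that the first $k$ exact auxiliary problems for $L''$ and $L$ have the same solutions, and that the exact output for $L''$ is $(\hat L_k,V_k)$. The subspace $Q_kL''Q_k^T$ has exact output $(\tilde L_k,\tilde V_k)$ and is within $O(\eta_k)$ of $L$. ∎

## 5 Worst Case Instances

### 5.1 Generating an instance with a given rank profile

Fix positive integers $r_1,\dots,r_k$ and $\rho\ge\max_pr_p$. Let $n=r_1+\dots+r_k+\rho+5$. Label an orthonormal basis of $\mathbb R^n$ as
$$u_{p,i}\ \ (1\le p\le k,\ 1\le i\le r_p),\qquad g_0,g_1,g_2,g_3,\qquad f_2,\dots,f_\rho,\qquad e,\ e'.$$
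Let $U_p=\operatorname{span}\{u_{p,1},\dots,u_{p,r_p}\}$, and let $F$ be the span of the last $\rho+5$ vectors. Subscripts of $g$ are read modulo 4. We also use the names
$$h_p=u_{p,1},\quad h_{k+1}=e,\quad u_{p,r_p+1}=h_{p+1},\quad f_{p,1}=g_p,\quad f_{p,i}=f_i\ \ (2\le i\le r_p).$$
Put $F_p=\operatorname{span}\{f_{p,1},\dots,f_{p,r_p}\}$.

The *generators* are
$$Y_p=\sum_{i=1}^{r_p}u_{p,i}\circ f_{p,i}\qquad(1\le p\le k)$$
and, for $1\le p<k$ and $1\le i\le r_{p+1}$,
$$Z_{p,i}=u_{p+1,i}\circ u_{p+1,i}+h_p\circ(g_{p+1}-u_{p+1,i+1})-\mathbf 1_{\{i=1\}}\,h_{p+1}\circ h_{p+2}.$$
Let $\mathcal C_p$ be the span of $Y_p$ and the $Z_{p,i}$. With $\Omega=\Pi_F-2e'e'^T$, define
$$\mathcal M=\{A\in\mathbb S(F):\ Ae\in\mathbb Re,\ \langle A,\Omega\rangle=0\},\qquad L=\mathcal C_1\oplus\dots\oplus\mathcal C_k\oplus\mathcal M.\tag{5.1}$$
The summands occupy disjoint matrix entries, so they are orthogonal. We shall use
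$$B_p:=\Pi_{U_p}-h_p\circ h_{p+1}.$$

The construction works as follows. The $Z_{p,i}$ form a chain that permits a large entry $D(h_p,h_{p+1})$. That entry causes the subspace intersection to perturb $Y_{p+1}$ in the direction $-B_{p+1}$. The next auxiliary problem is then forced to choose a large entry $D(h_{p+1},h_{p+2})$.

**Lemma 5.1.** *The subspace (5.1) has rank profile $(r_1,\dots,r_k)$. Its exact reduction has the spaces $U_p$ and $\mathcal C_p$ just defined, with $V_k=F$ and $L_k=\mathcal M$.*

*Proof.* The space $\mathcal M$ contains $\Pi_F+(\rho+3)e'e'^T$, which is positive definite on $F$. Suppose inductively that
$$V_{p-1}=U_p\oplus\dots\oplus U_k\oplus F,\qquad L_{p-1}=\mathcal C_p\oplus\dots\oplus\mathcal C_k\oplus\mathcal M.$$
If $D\in\mathbb S_+(V_{p-1})$ is orthogonal to $L_{p-1}$, its rows indexed by $F$ vanish. Take the equations $\langle Z_{q,i},D\rangle=0$, $q\ge p$, in decreasing lexicographic order. They show in turn that each row $u_{q+1,i}$ vanishes. Thus the range of $D$ lies in $U_p$. Conversely, $\Pi_{U_p}\perp L_{p-1}$.

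The images under $T_p$ of the generators of $\mathcal C_p$ are
$$Y_p,\qquad h_p\circ(g_{p+1}-u_{p+1,i+1})\quad(1\le i\le r_{p+1},\ \text{if }p<k).\tag{5.2}$$
They are linearly independent, and the other summands lie in $\mathbb S(V_p)$. Hence $L_p=L_{p-1}\ominus\mathcal C_p$. ∎

The perturbed input is defined through the linear map
$$\mathcal H(X)=\sum_{i,j=1}^{r_1}X(u_{1,i},u_{1,j})\,f_{1,i}f_{1,j}^T-\frac{X(h_1,h_2)}{r_1}\Pi_{F_1},$$
which has norm at most 2. Set
$$\tilde L_0=(I+\Phi_0)L,\qquad\Phi_0|_{\mathcal M}=\tfrac\delta2\mathcal H^*,\qquad\Phi_0|_{\mathcal C_p}=0\quad(1\le p\le k).\tag{5.3}$$
Then $d(\tilde L_0,L)\le\delta$.

### 5.2 Solutions of the perturbed auxiliary problems

Fix $p$, with $\eta,\lambda,r$ as in Section 4.1. Put
$$\gamma=(r(r+1))^{-1/2},\qquad\Pi'=\Pi_F-\Pi_{F_p}-e'e'^T.$$
We write $X\doteq X'$ if the two matrices agree except possibly in the off-diagonal entries of row and column $e$.

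**Lemma 5.2.** *Let $E\in\mathbb S^n$ satisfy $E(e',e')\ge0$ and $t:=\operatorname{tr}E_{F_p}\ge0$. Then*
$$\|P_{\mathcal M}E\|^2\ge\gamma^2t^2+\big\|E_{F_p}-\tfrac tr\Pi_{F_p}\big\|^2.$$
*If $E_F\doteq\frac tr\Pi_{F_p}+\frac t{r+1}\Pi'$, then $\|P_{\mathcal M}E\|=\gamma t$.*

*Proof.* Obtain $E^\circ$ from $E_F$ by setting the off-diagonal entries of row and column $e$ to zero. Then $\|P_{\mathcal M}E\|^2=\min_x\|E^\circ-x\Omega\|^2$. The $F_p$ block and the $(e',e')$ entry contribute
$$\big\|E_{F_p}-\tfrac tr\Pi_{F_p}\big\|^2+r\big(\tfrac tr-x\big)^2+\big(E(e',e')+x\big)^2.$$
The minimum of the last two terms is $\frac r{r+1}\big(\frac tr+E(e',e')\big)^2\ge\gamma^2t^2$. For the equality, take $x=t/(r+1)$. ∎

Next we build test matrices. Let $\mathcal G_p$ be the set of generators of $\mathcal C_p,\dots,\mathcal C_k$ other than $Y_p$.

**Lemma 5.3.** *For each constant $c>0$ there is a constant $\zeta>0$ with the following property. Let*
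$$s=O(\eta),\qquad c\eta^2\le t=O(\eta^2),\qquad\xi_G=O(\eta^2)\quad(G\in\mathcal G_p),$$
*where either $s\asymp\eta$ or all $\xi_G$ vanish. For small $\delta$ there is a bounded matrix $X=X[s,t,\xi]\in\mathbb S_+(V_{p-1})$ such that*
$$X_{U_p}=\tfrac1r\Pi_{U_p},\qquad X(h_p,h_{p+1})=\zeta\lambda,\qquad X_F\doteq\tfrac{s^2}r\Pi_{F_p}+\tfrac t{r+1}\Pi',$$
$$\langle Y_p,X\rangle=s,\qquad\langle G,X\rangle=\xi_G\quad(G\in\mathcal G_p).$$
*The matrices obtained from two such choices of $(s,t,\xi)$ differ by $O(\eta)$.*

*Proof.* For a constant $\tau>0$, define weights by $\mu(u_{p,i})=r^{-1/2}$ for $i\le r$, by $\mu(h_{p+1})=\tau\lambda$, and by
$$\mu(u_{q+1,i+1})=2n\,\mu(u_{q+1,i})^2/\mu(h_q)\qquad(p\le q<k,\ 1\le i\le r_{q+1}).$$
Each weight $\mu(v)$ is $(\tau\lambda)^{m(v)}$ times a positive constant independent of $\tau$. We have $m(h_p)=0$ and $m(h_{p+1})=1$, and the recursion doubles $m(u_{q+1,i})-m(h_q)$. The exponents therefore increase strictly from $h_{p+1}$ on, and
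$$m(h_{q+2})-m(h_{q+1})=c_{q+1}\big(m(h_{q+1})-m(h_q)\big).$$
Hence $m(e)=N_p$. Since $\lambda^{N_p}=\eta$, we can fix $\tau$ so small that $\mu(e)^2\le c\eta^2/(r+1)$. All other weights satisfy $\eta=o(\mu(v))$.

Let $\mathcal B$ consist of the basis vectors of $V_{p-1}$ other than $e'$ and the $f_{p,i}$. Define a symmetric matrix $X'$ on $\operatorname{span}\mathcal B$ as follows. Its diagonal entries are
$$X'(u_{p,i},u_{p,i})=\tfrac1r,\qquad X'(u_{q+1,i},u_{q+1,i})=\mu(u_{q+1,i})^2+\xi_{Z_{q,i}},\qquad X'(v,v)=\tfrac t{r+1}\ \ (v\in\mathcal B\cap F).$$
Its off-diagonal entries vanish except for
$$X'(h_p,h_{p+1})=\frac{\mu(h_p)\mu(h_{p+1})}{2n}=:\zeta\lambda,$$
$$X'(h_q,u_{q+1,i+1})=\frac{\mu(h_q)\mu(u_{q+1,i+1})}{2n}=\mu(u_{q+1,i})^2\qquad(p\le q<k,\ 1\le i\le r_{q+1}),$$
and, for $p<q\le k$,
$$X'(h_q,g_q)=\xi_{Y_q}\ \text{ if }q\not\equiv p,\qquad X'(h_q,h_p)=\xi_{Y_q}/s\ \text{ if }q\equiv p\pmod4.\tag{5.4}$$
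The last entry is taken to be zero when $\xi=0$.

Scale $X'$ to have unit diagonal. The entries (5.4) become $O(\eta/\mu(h_q))=o(1)$. The other off-diagonal entries become at most $(1+o(1))/(2n)$ in modulus. Thus $X'\succ0$ by diagonal dominance.

Let $\Gamma$ fix $\mathcal B$, send $f_{p,i}$ to $s\,u_{p,i}$, and annihilate $e'$ and $V_{p-1}^\perp$. Put $X=\Gamma^TX'\Gamma\succeq0$. The formulas for $X_{U_p}$, $X_F$ and all $\langle Y_q,X\rangle$ follow from the listed entries.

For $Z_{q,i}$, note that $X(h_{q+1},h_{q+2})=0$ for $q\ge p$. Also $X(h_q,g_{q+1})=0$. This is immediate if $g_{q+1}\ne g_p$. Otherwise $q\ge p+3$ and $q\not\equiv p$, so the entry is $sX'(h_q,h_p)=0$. Hence $\langle Z_{q,i},X\rangle=\xi_{Z_{q,i}}$.

Finally, every term that depends on $(s,t,\xi)$ is $O(\eta)$. ∎

For $2\le p\le k$ we strengthen the induction hypothesis.

**Property $(\mathrm B_{p-1})$.** Property $(\mathrm S_{p-1})$ holds, and there is a number $\beta\asymp\eta$ such that
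$$\Phi_{p-1}Y_p=-\beta B_p+O(\eta^2),\qquad\Phi_{p-1}G=O(\eta^2)\ \ (G\in\mathcal G_p),\qquad\|\Phi_{p-1}|_{\mathcal M}\|=O(\eta_{p-2}).$$

**Lemma 5.4.** *Consider a run on (5.3) with $\sigma\le\delta^2$. Suppose that $p=1$, or that $2\le p\le k$ and $(\mathrm B_{p-1})$ holds. Then:*

1. *$D_{U_p}=\frac1r\Pi_{U_p}+o(1)$, and $\dim\tilde U_p=r_p$.*
2. *If $p=1$ or $p<k$, then $D(h_p,h_{p+1})\asymp\lambda$.*
3. *If $p\ge2$, then $\langle Y_p,D\rangle\asymp\eta$.*

*Proof.* Put $z=D(h_p,h_{p+1})$. Lemma 4.1 gives
$$z=O(\lambda),\qquad\langle B_p,D\rangle=1-z+O(\lambda^2),\qquad D-D_{U_p}=O(\lambda).$$
Since $\varepsilon<1/r$, the rank assertion in Item 1 follows from the assertion about $D_{U_p}$. The test matrices below have trace at least one, so normalizing them does not increase their objective values.

*Case $p=1$.* Here $\eta^2=\delta\le\lambda^2$. For $A\in\mathcal M$ and any $X$,
$$\langle A+\Phi_0A,X\rangle=\langle A,X+\tfrac\delta2\mathcal H(X)\rangle.$$
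Use Lemma 5.3 with $c=1/4$, and take $X=X[0,t,0]$ with $t=\frac\delta2(1-\zeta\lambda)$. This matrix is orthogonal to every generator, and $X+\frac\delta2\mathcal H(X)$ satisfies the equality case of Lemma 5.2. The optimal value is thus at most $(1+O(\delta))\gamma t$. For $E=D+\frac\delta2\mathcal H(D)$, it follows that
$$\|P_{\mathcal M}E\|\le\gamma\tfrac\delta2\big(1-\zeta\lambda+O(\delta)\big).$$
On the other hand,
$$\operatorname{tr}E_{F_1}=\operatorname{tr}D_{F_1}+\tfrac\delta2\big(1-z+O(\lambda^2)\big).$$
Lemma 5.2 now yields
$$z\ge\zeta\lambda-O(\lambda^2),\qquad\operatorname{tr}D_{F_1}=o(\delta),\qquad E_{F_1}=\tfrac\delta{2r}\Pi_{F_1}+o(\delta).$$
By the definition of $\mathcal H$, Items 1 and 2 follow.

*Case $p\ge2$.* The objective value of $D$ is $O(\eta^2)$. Testing against $Y_p+\Phi_{p-1}Y_p$ gives
$$y:=\langle Y_p,D\rangle=\beta\big(1-z+O(\lambda^2+\eta)\big).\tag{5.5}$$
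This proves Item 3. If $p=k$ and $r_k=1$, Item 1 is immediate from the trace, and the proof is complete. In all remaining cases $N_{p-1}\ge3$, so $\eta_{p-2}\le\eta^3$.

Use Lemma 5.3 with a constant $c$ such that $c\eta^2\le\beta^2/2$. Put $s_0=\beta(1-\zeta\lambda)$ and $X_0=X[s_0,s_0^2,0]$. Then set
$$s=s_0-\langle\Phi_{p-1}Y_p+\beta B_p,X_0\rangle,\qquad\xi_G=-\langle\Phi_{p-1}G,X_0\rangle,\qquad X_1=X[s,s^2,\xi].$$
We have $s=s_0+O(\eta^2)$, $X_1-X_0=O(\eta)$ and $\beta\langle B_p,X_1\rangle=s_0$. Consequently
$$\langle G+\Phi_{p-1}G,X_1\rangle=O(\eta^3)\qquad(G\in\mathcal G_p\cup\{Y_p\}).$$
By Lemma 5.2, $\|P_{\mathcal M}X_1\|=\gamma s^2$.

A unit element of $\hat L_{p-1}$ has the form $(I+\Phi_{p-1})(A+G)$, where $A\in\mathcal M$ and $G\in\mathcal C_p\oplus\dots\oplus\mathcal C_k$ have norms at most $1+O(\eta)$. The objective value of $X_1$ is therefore at most $\gamma s^2+O(\eta^3)$. Since $\sigma\le\eta^4$ and $\|\Phi_{p-1}|_{\mathcal M}\|=O(\eta^3)$, we obtain
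$$\|P_{\mathcal M}D\|\le\gamma\beta^2\big(1-2\zeta\lambda+O(\lambda^2+\eta)\big).\tag{5.6}$$

The Cauchy–Schwarz inequality gives $y^2\le\operatorname{tr}D_{U_p}\operatorname{tr}D_{F_p}\le\operatorname{tr}D_{F_p}$. Combine this with (5.5), (5.6) and Lemma 5.2. We find
$$z\ge\zeta\lambda-O(\lambda^2+\eta),\qquad D_{F_p}=\tfrac{\beta^2}r\Pi_{F_p}+o(\beta^2).$$
If $p<k$, then $\eta\le\lambda^2$, and Item 2 follows. Finally,
$$\sum_{i=1}^r\|D^{1/2}(f_{p,i}-\beta u_{p,i})\|^2=\operatorname{tr}D_{F_p}-2\beta y+\beta^2\operatorname{tr}D_{U_p}=o(\beta^2).$$
Thus $D(u_{p,i},u_{p,j})=\beta^{-2}D(f_{p,i},f_{p,j})+o(1)$, which proves Item 1. ∎

### 5.3 Propagation of the error

Under the hypotheses of Lemma 5.4, Lemma 4.2 applies, and its first item gives
$$W=r\,\Pi_{V_p}D\Pi_{U_p}+o(\lambda).\tag{5.7}$$

**Lemma 5.5.** *Under the hypotheses of Lemma 5.4, if $p<k$, then $(\mathrm B_p)$ holds.*

*Proof.* Write $r'=r_{p+1}$ and $d_i=D(u_{p+1,i},u_{p+1,i})$. By (3.1), $d_{r'+1}=O(\lambda^{2^{r'+1}})$. For $2\le i\le r'$, the estimates $\langle Z_{p,i},D\rangle=O(\eta)$ and $D(g_{p+1},g_{p+1})=O(\eta^2)$ give
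$$d_i=O\big(d_{i+1}^{1/2}+\eta\big).$$
Since $N_p\ge2^{r'}$, we have $\eta\le\lambda^{2^{r'}}$. Downward induction gives $d_i=O(\lambda^{2^i})$ for $i\ge2$.

So $D(v,v)=O(\lambda^4)$ for every basis vector $v\ne h_{p+1}$ of $V_p$. By Lemma 4.2, (5.7) and Lemma 5.4,
$$W=h_{p+1}w^T+O(\lambda^2),\qquad w\in U_p,\qquad\alpha:=w^Th_p\asymp\lambda.$$
For a generator $G$ of $\mathcal C_{p+1},\dots,\mathcal C_k$, it follows that $GW+W^TG=(2Gh_{p+1})\circ w+O(\lambda^2)$.

Suppose that $G\ne Y_{p+1}$. Then $2Gh_{p+1}$ is zero or equals $g_{p+2}-u_{p+2,i+1}$ for some $i\ge1$. In either case $(2Gh_{p+1})\circ w$ is orthogonal to the matrices (5.2), so $J_p$ annihilates it. Item 3 of Lemma 4.2 gives $\Phi_pG=O(\lambda^2)$.

For $G=Y_{p+1}$, we must project $g_{p+1}\circ w$ onto the span of (5.2). The matrix $Y_p$ is orthogonal both to this target and to the other matrices in (5.2). The normal equations for the remaining coefficients are $x_i+\sum_jx_j=\alpha$. Hence
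$$J_p(g_{p+1}\circ w)=\frac\alpha{r'+1}\sum_{i=1}^{r'}Z_{p,i}.$$
Since $\sum_i(Z_{p,i})_{V_p}=B_{p+1}$, we get
$$\Phi_pY_{p+1}=-\frac\alpha{r'+1}B_{p+1}+O(\lambda^2).$$

Finally, redefine $\Phi_p$ on $\mathcal M$ by $A+\Phi_pA=P_{\hat L_p}A$. Item 4 of Lemma 4.2 gives $\|\Phi_p|_{\mathcal M}\|=O(\eta_{p-1})=O(\lambda^2)$. The map $I+\Phi_p$ still sends $L_p$ injectively into $\hat L_p$, and hence onto it. Thus $(\mathrm S_p)$ is preserved and $(\mathrm B_p)$ holds. ∎

**Theorem 5.6.** *Let $r_1,\dots,r_k$ be positive integers and let $n\ge\sum_pr_p+\max_pr_p+5$. Let $L\subseteq\mathbb S^n$ be the instance (5.1), and fix $\varepsilon\in(0,\varepsilon_0)$. For sufficiently small $\delta$, every run on the input (5.3) with $0\le\sigma\le\delta^2$ is a regular $\delta$-run, and*
$$\text{forward error}\asymp\delta^\theta,\qquad\text{backward error}\asymp\delta^\theta.$$

*Proof.* Lemmas 5.4 and 5.5 show by induction that the run is regular. Theorem 4.3 gives the upper bounds.

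Consider iteration $k$, where $\eta=\lambda=\delta^\theta$. By (5.7) and Lemma 5.4, there are basis vectors $u\in U_k$ and $f\in F$ with $f^TWu\asymp\eta$. If $k=1$, take $(u,f)=(h_1,e)$. If $k\ge2$, take $(u,f)=(u_{k,i},f_{k,i})$ for a largest term in $\langle Y_k,D\rangle$.

By Item 2 of Lemma 4.2, each $R_p$ with $p<k$ moves unit vectors of $F$ by $O(\eta_{p-1})=O(\eta^2)$. Also $Q_{k-1}=I+O(\eta)$. Therefore
$$Q_kv=v-W^Tv+O(\eta^2)\qquad(v\in F,\ \|v\|=1).\tag{5.8}$$
The unit vector $Q_kf\in\tilde V_k$ thus has a component of order $\eta$ along $u\perp V_k$. This proves the forward lower bound.

For the backward error, choose
$$(A,v)=(ee^T+e'e'^T,\ e)\ \text{ if }k=1,\qquad(A,v)=(2f\circ e',\ e')\ \text{ if }k\ge2.$$
In both cases $A\in\mathcal M$, $Av=f$, and $Z(u,v)=0$ for every $Z\in L$. The bounded matrix $\tilde A=Q_k(A+\Phi_kA)Q_k^T$ lies in $\tilde L_k$. By (5.8),
$$\tilde A(u,v)=-f^TWu+O(\eta^2).$$
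So $\operatorname{dist}(\tilde A,L)$ is at least a constant multiple of $\eta$. Every subspace with exact output $(\tilde L_k,\tilde V_k)$ contains $\tilde A$, and the backward lower bound follows. ∎

**Remark 5.7.**

1. The tolerance serves only to select dimensions and to stop. On (5.3), any other rule that performs $k$ reductions and selects the correct dimensions of all $\tilde V_p$ and $\tilde L_p$ produces the same errors.
2. One inexact solve suffices, even with exact data. Take $\tilde L_0=L$, and in the first iteration use an optimal solution for (5.3), which is $O(\delta)$-optimal for $L$. Solve all later auxiliary problems exactly. The conclusions of Lemmas 4.1 and 5.4 hold at $p=1$, so the rest of the proof is unchanged.
3. The data determine the face more accurately than the algorithm does when $\theta<2^{-k}$. By Sturm's theorem [12], every bounded $Z\succeq0$ within $O(\delta)$ of $\tilde L_0$ is within $O(\delta^{2^{-k}})$ of $L\cap\mathbb S^n_+$. If its $\dim V_k$ largest eigenvalues are bounded away from zero, their eigenspace determines $V_k$ to that accuracy. Such matrices exist: take a fixed relative interior point of $L\cap\mathbb S^n_+$.

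| Rank profile | Order $n$ of the instance | Exponent $\theta$ | Sturm's exponent |
|---|---|---|---|
| $(r)$ | $2r+5$ | $1/2$ | $1/2$ |
| $(1,r)$ | $2r+6$ | $2^{-(r+1)}$ | $1/4$ |
| $(1,\dots,1)$, $k$ entries | $k+6$ | $1/(2\cdot k!)$ | $2^{-k}$ |
| $(2,\dots,2)$, $k$ entries | $2k+7$ | $2^{k-1}/\prod_{j=1}^k(3^j-1)$ | $2^{-k}$ |

*Table 1: Attained exponents. The first row matches the square root in [2, (4.21)].*

### 5.4 The worst exponent for a given order

For $L$ satisfying Assumption 1.1, let $\theta^*(L)$ be the supremum of the numbers $x$ such that, for each $\varepsilon\in(0,\varepsilon_0)$, regular $\delta$-runs have forward error $O(\delta^x)$. Let $\theta_n^*$ be the infimum of $\theta^*(L)$ over such $L\subseteq\mathbb S^n$. Define
$$a_i=\log_2\frac{2^{i+1}-1}{2^i-1},\qquad\kappa=1+\sum_{i\ge1}\Big(1-\frac1{a_i}\Big)\approx1.7318.$$

**Corollary 5.8.** *We have*
$$\log_2\frac1{\theta_n^*}=\frac{n^2}{2\kappa}+O(n\log n),\qquad\frac1{2\kappa}=0.2887\ldots.$$
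*The same formula holds with backward error in place of forward error.*

*Proof.* Put $\varphi(r)=\log_2(2^r-1)=\sum_{i<r}a_i$. Since $c_{p+1}\cdots c_k\le N_p\le k\,c_{p+1}\cdots c_k$,
$$\log_2(1/\theta)=\Sigma+O(n\log n),\qquad\Sigma:=\sum_{j=0}^{k-1}j\,\varphi(r_{j+1}).$$
The $a_i$ decrease to 1, with $a_i-1=O(2^{-i})$, and $\sum_i(a_i-1)=1$ by telescoping. Hence
$$\sum_i\frac{(a_i-1)^2}{a_i}=2-\kappa,\qquad\sum_i\Big(a_i-\frac1{a_i}\Big)=\kappa.$$

For the upper bound, note that $j\varphi(r)-kr\le-k+\sum_i\max\{ja_i-k,0\}$. Sum over $j$, use $\sum_pr_p\le n$, and bound the sums over $j$ by integrals over $[0,k]$. This gives
$$\Sigma\le kn-k^2+\frac{k^2}2\sum_i\frac{(a_i-1)^2}{a_i}=kn-\frac{\kappa k^2}2\le\frac{n^2}{2\kappa}.$$
Now apply Theorem 4.3.

For the lower bound, let $n$ be large and put
$$\ell=\lceil\log_2n\rceil,\qquad k=\lfloor(n-\ell-5)/\kappa\rfloor,\qquad r_{j+1}=1+\#\{1\le i<\ell:\ ja_i>k\}.$$
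Then $\max_pr_p\le\ell$ and $\sum_pr_p\le k+k\sum_i(1-1/a_i)=\kappa k$, so Theorem 5.6 applies in order $n$. For this profile,
$$\Sigma=\sum_{i<\ell}a_i\sum_{k/a_i<j<k}j=\frac{k^2}2\sum_{i<\ell}\Big(a_i-\frac1{a_i}\Big)+O(k\ell)=\frac{n^2}{2\kappa}+O(n\log n).\qquad∎$$

## 6 Conclusions and future work

For regular runs of Algorithm 2.1, the worst-case forward and backward error exponent over instances with a given rank profile is exactly $1/(2N_1\cdots N_k)$. Once the singularity degree is at least two, it gives no positive lower bound on this exponent by itself. Solving the auxiliary problems exactly does not remove the loss, because the subspace intersection carries the error of each step into the next problem.

The results are asymptotic in $\delta$, and we have not estimated their constants. Spectral and singular value decompositions were taken to be exact. The upper bound does not cover runs that misjudge a rank, or the separate least squares treatment of $C\neq0$ in [2]. The lower bound needs no assumption on the computed ranks, and it applies to the method of [2] with $C=0$. It would be useful to know the exponent for typical instances with a given profile, and whether a different rule for the subspace intersection can improve the worst case.
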